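# One kernel score is worth two ranks: worst-case errors of margin-based ordinal regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Support Vector Machines for ordinal regression cut one score into $R$ intervals, and rely on a kernel when parallel hyperplanes do not separate the ranks. We determine what this can achieve in the worst case. The data are noise-free, lie in the unit ball of $\ell_2$, and each of the $R-1$ cuts has its own separating hyperplane with margin $\gamma$. Fix $R\ge3$ and $\varepsilon>0$, and let $\gamma$ be small. For every kernel bounded by one there are such data, with equally frequent ranks, on which no score and thresholds rank more than a fraction $2/R+\varepsilon$ of the objects correctly with margin above $\exp(-\gamma^{-\alpha})$. Here $\alpha>0$ depends only on $R$ and $\varepsilon$. A single separating hyperplane already attains $2/R$. More generally, as $\gamma\to0$, the worst-case cost of $m$ separately thresholded scores tends to the value of a $2^m$-median problem, for every cost matrix and every required margin between $\exp(-\gamma^{-o(1)})$ and $(\gamma/2)^{R-1}$. The bounds do not depend on the loss function or the training algorithm. For a general kernel, the hard data depend on the kernel and have very large dimension. One explicit distribution in dimension $\lceil1/\gamma\rceil$ serves for all Gaussian and normalized polynomial kernels.

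**Keywords** Ordinal regression · Support Vector Machines · Kernel lower bounds · Upgrading and downgrading errors

## 1 Introduction

Stages of a disease, credit grades and customer ratings are labels with a natural order. The usual way to predict them is to compute one real score per object and compare it with a list of thresholds. A Support Vector Machine (SVM) takes the score to be

$$f(x)=\langle\omega,\phi(x)\rangle, \tag{1}$$

where $\phi$ is the feature map of a kernel.

Such a classifier can place an object too high, an *upgrading error*, or too low, a *downgrading error*. Carrizosa and Martin-Barragan (2011) attach a margin to each type of error and maximize both. For the Euclidean norm, they show that all Pareto-optimal classifiers come from one of them by a common shift of the thresholds. The two error rates along this shift form the *DU curve*, from which the analyst picks a classifier. Like other threshold models, theirs leaves it to the kernel to bring the data into a position where one score is enough.

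We ask how good the DU curve can be made in this way. We consider favourable data: for each $c$, the question "is the rank above $c$?" is answered without error by a hyperplane with margin $\gamma$. The hyperplanes need not be parallel. Separate linear SVMs, one per question, learn such data from a number of examples polynomial in $1/\gamma$. Any one of the hyperplanes also gives a single score that gets two of the $R$ ranks right. One would expect a good kernel and $R-1$ free thresholds to do much better than that.

Our main result, Theorem 8, says that in the worst case they do not. For every bounded kernel and small $\gamma$, there are data of this kind on which every thresholded score behaves almost like a random mixture of classifiers that each use *two labels*. The only objects exempt are those within $\exp(-\gamma^{-\alpha})\|\omega\|$ of a threshold. With $m$ separately thresholded scores, two is replaced by $2^m$. A polynomial kernel attains these bounds.

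For fixed $R$ and $\gamma\to0$, this has three consequences.

- With equally frequent ranks, the upgrading and downgrading errors on the hard data satisfy
$$U+D\ \ge\ \frac{R-2}{R-1}-2\varepsilon$$
along the DU curve, outside an exponentially small set of shifts. This holds for every score of norm at most $\exp(\gamma^{-\alpha}/2)$. A classifier that ignores the data has $U+D=1$.
- For required margins between $\exp(-\gamma^{-o(1)})$ and $(\gamma/2)^{R-1}$, the limiting worst-case cost is found exactly, for arbitrary asymmetric and rank-dependent costs. In particular, $\lceil\log_2R\rceil$ scores are necessary and sufficient for vanishing error.
- The lower bound extends to $\ell_q$ feature spaces with $1<q<\infty$, and fails for $q=1$ and $q=\infty$.

Section 2 reviews earlier work. Section 3 defines the model and shows what can be achieved. Section 4 proves the obstruction for analytic scores on the plane, and Sect. 5 transfers it to all kernels. Section 6 draws the consequences, and Sect. 7 concludes. The proofs are collected in the Appendix.

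## 2 Threshold models and kernels. Review of the literature

Let $\mathcal B$ be the unit ball of $\ell_2$. A *feature map* is any map $\phi$ from $\mathcal B$ into the unit ball of a real Hilbert space, and its kernel is $k(x,y)=\langle\phi(x),\phi(y)\rangle$. No continuity or symmetry is assumed. We call $k$ a *dot-product kernel* if

$$k(x,y)=\sum_{i\ge0}b_i\,(x^\top y)^i,\qquad b_i\ge0,\quad \sum_i b_i\le1. \tag{2}$$

On the unit sphere, this form includes the normalized polynomial kernels, the Gaussian kernels of all bandwidths, and their mixtures.

Given thresholds $\beta^1\le\dots\le\beta^{R-1}$, with $\beta^0=-\infty$ and $\beta^R=+\infty$, the threshold model predicts

$$r(x)=c\quad\text{if}\quad\beta^{c-1}\le f(x)<\beta^c. \tag{3}$$

Herbrich et al. (1999), Shashua and Levin (2003) and Chu and Keerthi (2007) give SVMs for (3). Carrizosa and Martin-Barragan (2011) relate the hard-margin versions of these models to one margin maximization problem. Li and Lin (2007) treat general costs, and Pedregosa et al. (2017) study consistency. Frank and Hall (2001) and Lu et al. (2022) drop or relax the common score. Bateni et al. (2026) count the linear scores needed to serve many convex losses at once, which is a different criterion from ours.

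Several results show that kernels can repair a lack of separability. Klivans and Servedio (2008) do so for intersections of halfspaces. For a fixed number of classes, Beygelzimer et al. (2019) turn multiclass separability into one-against-all separability with a quasi-polynomial loss of margin. Our result excludes any comparable transformation into the model (3), even an approximate one.

Lower bounds valid for every kernel were given by Ben-David et al. (2002) for exact separation. The closest work to ours is Daniely et al. (2014). They show that minimizing a convex loss, with any kernel, has a poor approximation ratio for halfspaces with noisy labels. Their proof averages the kernel and the score over rotations and arrives at a polynomial of low degree. We owe to that paper the plan of reducing an arbitrary kernel to a smooth function of few variables.

Averaging suits exact separation and convex losses. It does not control a count of errors, because a score may be huge on the few objects that it gives up. Kamath et al. (2020) and Bindua et al. (2026) discuss how difficult lower bounds become once a fraction of errors is allowed. We address this with Lemma 7, which makes all scores of a given kernel *concentrate* around analytic functions. We know of no earlier result that determines the worst-case error of (3) over all kernels.

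## 3 Errors for ranks that are separable cut by cut

**Definition 1** A *$\gamma$-separable problem* consists of distributions $P_1,\dots,P_R$ on $\mathcal B$, one per rank, with the following property. There are affine functions $\ell_c(x)=w_c^\top x-\theta_c$ with $\|w_c\|=1$, for $c=1,\dots,R-1$, such that $P_d$-almost surely

$$\ell_c(x)\ge\gamma\ \text{ if } d>c,\qquad \ell_c(x)\le-\gamma\ \text{ if } d\le c.$$

We allow classifiers more general than (3).

**Definition 2** An *$(m,T)$-classifier* has $m$ scores of the form (1), each with $\|\omega\|\le1$ and with at most $T$ thresholds. The thresholds of a score divide the line into open intervals, called its *cells*. The predicted rank $r(x)$ is an arbitrary function of the cells containing the $m$ scores, with any convention on the thresholds themselves.

An object is *$\rho$-decided* if each score is at distance more than $\rho$ from each of its thresholds. The *confusion matrix at margin $\rho$* is

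$$M^\rho_{cd}=P_c\big(r(x)=d\text{ and }x\text{ is }\rho\text{-decided}\big).$$

Rule (3) with $\|\omega\|=1$ is a $(1,R-1)$-classifier. For it, $M^\rho_{cc}$ is the proportion of objects of rank $c$ whose upgrading and downgrading margins both exceed $\rho$.

Let $\mathcal Q_m$ be the convex hull of the $R\times R$ row-stochastic matrices with at most $2^m$ nonzero columns. Its vertices are the matrices of the maps $\sigma:\{1,\dots,R\}\to\{1,\dots,R\}$ that take at most $2^m$ values. Every vertex can be attained with a margin polynomial in $\gamma$.

**Proposition 3** *Let $k(x,y)=((1+x^\top y)/2)^{R-1}$, and let $\sigma$ take at most $2^m$ values. On every $\gamma$-separable problem, some $(m,1)$-classifier almost surely assigns rank $\sigma(c)$ to the objects of rank $c$, with every score at distance at least $(\gamma/2)^{R-1}$ from its threshold. For $m=1$, a rule of the form (3) does the same.*

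The proof is in Appendix A.1.

This construction uses only the sign of each score. We show next that, in the worst case, further thresholds add nothing.

## 4 Analytic scores. The planar case

Fix integers $R\ge3$ and $m,T\ge1$, and fix $\varepsilon\in(0,1)$. Logarithms are natural unless a base is shown. Define the constants

$$\eta=\frac{\varepsilon}{64mR},\qquad L=3+\log\frac{24e}{\eta},\qquad\lambda=11L^2,\qquad\alpha=\frac{\varepsilon}{4m\lambda}, \tag{4}$$

and the functions of $\gamma$

$$K=\gamma^{-\alpha},\qquad\rho=e^{-K},\qquad J=\Big\lfloor\frac1\lambda\log\frac1{128R\gamma}\Big\rfloor. \tag{5}$$

From now on, $\gamma$ is small enough that $J\ge1$ and

$$\frac\rho2\le\min\Big\{\gamma,\frac{\varepsilon}{4m+4}\Big\},\qquad 94K+2\le\frac1\gamma,\qquad\frac{m\,(T+\log_2(15K))}{J}\le\frac\varepsilon2. \tag{6}$$

The last quotient tends to $m\alpha\lambda/\log2<\varepsilon/2$ as $\gamma\to0$. Hence (6) holds for all $\gamma$ below a bound depending only on $R,m,T,\varepsilon$.

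The hard problem is a *fan* of $R$ sectors in the plane. To draw a point of rank $c$, choose independently and uniformly

$$j\in\{1,\dots,J\},\qquad w\in[\tfrac12,1],\qquad s\in\Big[\frac{c-3/4}{R},\frac{c-1/4}{R}\Big],$$

and put

$$t=(u,v)=e^{-\lambda j}(ws,\,w). \tag{7}$$

We call $j$ the *level* of the point. Its distribution is the same for all ranks. The line $u=(c/R)v$ separates the ranks above $c$ from the others, and every point of the fan satisfies

$$|u-(c/R)v|\ \ge\ \frac{e^{-\lambda J}}{8R}\ \ge\ 16\gamma. \tag{8}$$

*Example 4* Let $F$ be a nonzero homogeneous polynomial of degree $n\ge1$. Then $F(t)=e^{-\lambda jn}w^nF(s,1)$. The order of magnitude of $F(t)$ mostly reflects the level, which says nothing about the rank. A nonzero threshold therefore matters at few levels. At the others, the classifier sees little more than the sign of $F(s,1)$.

The same happens for scores of very high complexity. Call $F$ *admissible* if it is holomorphic near the closed bidisc $\{|u|,|v|\le1\}\subset\mathbb C^2$, real at real points, and bounded in modulus by $e^{12K}$ on the bidisc.

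**Lemma 5** *Let $F$ be admissible, and fix at most $T$ thresholds. For all but at most $T+\log_2(15K)$ levels $j$, there are two cells with the following property. For every rank, conditionally on the level $j$, the value $F(t)$ is within $\rho/2$ of one of these two cells with probability at least $1-16R\eta$.*

The proof is in Appendix A.2. It adapts a classical idea about entire functions of small order: at most scales, such a function stays close to its maximum modulus, on a logarithmic scale (see Levin 1964).

## 5 The general case: arbitrary kernels

A kernel on the plane can have scores that are far from admissible, as a very narrow Gaussian does. We therefore place the fan on the unit sphere of a larger space.

For dot-product kernels the placement is explicit. Let $p\ge1/\gamma$ be an integer, let $z$ be uniform on $\{\pm(p-2)^{-1/2}\}^{p-2}$, and put

$$x(t,z)=\Big(\frac t4,\ \sqrt{1-\frac{u^2+v^2}{16}}\;z\Big)\in\mathbb R^p. \tag{9}$$

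**Lemma 6** *For every dot-product kernel and every score $f$ with $\|\omega\|\le1$, there are admissible functions $F_z$ such that, for all $t\in[-1,1]^2$,*

$$\Pr_z\big(|f(x(t,z))-F_z(t)|>\rho/2\big)\le\rho/2.$$

The proof, in Appendix A.3, uses the familiar fact that these kernels act like polynomials in high dimension (e.g., Ghorbani et al. 2021).

An arbitrary kernel has no power series. Nevertheless, it has an analytic structure on a suitable finite part of the sphere.

**Lemma 7** *Let $\phi$ be any feature map and let $\delta>0$. There are distributions $\Pi_t$ on a finite subset of the unit sphere, continuous in $t\in[-1,1]^2$, and an affine map $A:\ell_2\to\mathbb R^2$ whose linear part has norm $4\sqrt2$, such that:*

(i) *$\Pi_t(\|Ax-t\|_\infty>\delta)\le\delta$ for all $t$;*

(ii) *for every score $f$ with $\|\omega\|\le1$, there is a real polynomial $F$, bounded in modulus by $\sqrt2$ on the complex unit bidisc, with $\Pi_t(|f(x)-F(t)|>\delta)\le\delta$ for all $t$.*

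The proof is in Appendix A.4. The distributions are chosen before the score, so a learner gains nothing from knowing them.

Together, the three lemmas give the main result.

**Theorem 8** *Let $\alpha$ be as in (4), let $\gamma$ satisfy (6), and let $\rho=\exp(-\gamma^{-\alpha})$. For every feature map there is a $\gamma$-separable problem, supported on a finite subset of the unit sphere, on which every $(m,T)$-classifier satisfies*

$$M^\rho_{cd}\le Q_{cd}+\varepsilon\quad\text{for all }c,d,\qquad\text{for some }Q\in\mathcal Q_m. \tag{10}$$

*In particular,*

$$\frac1R\sum_cM^\rho_{cc}\le\frac{2^m}{R}+\varepsilon. \tag{11}$$

*For every $p\ge1/\gamma$, the problem in $\mathbb R^p$ given by (7) and (9) is $\gamma$-separable and satisfies (10) for all dot-product kernels simultaneously.*

The proof is in Appendix A.5. By Proposition 3, no smaller convex set can replace $\mathcal Q_m$ for all $\varepsilon$.

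Some margin requirement is necessary. Shalev-Shwartz et al. (2011) approximate steep sigmoids with the kernel $1/(2-x^\top y)$. Adding one such approximation per cut gives an error-free single score with margin $\exp(-O(\gamma^{-1}\log(1/\gamma)))$ for fixed $R$. The form of $\rho$ is thus correct up to the value of $\alpha$.

## 6 Consequences for DU curves, costs and norms

Replace every $\beta^c$ in (3) by $\beta^c+\Lambda$, and call the resulting rule $r_\Lambda$. For equally frequent ranks, the errors that define the DU curve are

$$U(\Lambda)=\frac1{R-1}\sum_{c<R}P_c(r_\Lambda(x)>c),\qquad D(\Lambda)=\frac1{R-1}\sum_{c>1}P_c(r_\Lambda(x)<c).$$

These are actual errors, with no margin involved.

**Corollary 9** (The DU curve) *Take $m=1$, $T=R-1$, and a problem from Theorem 8. For every $\omega$ with $\|\omega\|\le\exp(\gamma^{-\alpha}/2)$ and every $\beta$,*

$$U(\Lambda)+D(\Lambda)\ge\frac{R-2}{R-1}-2\varepsilon$$

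*for all real $\Lambda$ outside a set of Lebesgue measure at most $(2R^2/\varepsilon)\exp(-\gamma^{-\alpha}/2)$.*

The proof is in Appendix A.6. The constant is sharp: the linear score $\ell_c$, used to predict rank $c$ or $c+1$, has $U+D=(R-2)/(R-1)$.

The usual soft-margin models minimize $\|\omega\|^2$ plus $C$ times a sum of slacks or squared slacks. On a training set $I$ they have at most $R|I|^2$ slacks. Comparison with $\omega=0$, $\beta=0$ and unit slacks gives $\|\omega\|^2\le CR|I|^2$ at the optimum. Corollary 9 therefore applies to their output whenever $CR|I|^2\le\exp(\gamma^{-\alpha})$.

*Example 10* For five equally frequent ranks, the bound approaches $U+D\ge3/4$. An analyst who holds the downgrading error to 10% must accept an upgrading error of about 65% or more. Four linear classifiers rank the same data perfectly.

Next, let $\kappa_{cd}\ge0$ be the cost of predicting $d$ for an object of rank $c$, multiplied by the frequency of rank $c$. The *cost at margin $\rho'$* is the expected cost when every object of rank $c$ that is not $\rho'$-decided is charged $\max_d\kappa_{cd}$. Define

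$$V(\gamma,\rho')=\inf_{\phi}\ \sup_{\gamma\text{-separable problems}}\ \inf_{(m,T)\text{-classifiers}}\ (\text{cost at margin }\rho'),$$

where the supremum is over finitely supported problems.

**Corollary 11** (The worst-case cost) *Fix $R,m,T$ and $\kappa$. Suppose that $\rho'=\rho'(\gamma)$ satisfies $\rho'<(\gamma/2)^{R-1}$ and $\log(1/\rho')=\gamma^{-o(1)}$. Then*

$$\lim_{\gamma\to0}V(\gamma,\rho')=\min_{\substack{Y\subseteq\{1,\dots,R\}\\1\le|Y|\le2^m}}\ \sum_{c=1}^R\min_{d\in Y}\kappa_{cd}. \tag{12}$$

The proof is in Appendix A.7. The right side of (12) is the $2^m$-median problem of location theory, with the ranks as both clients and sites. If the costs vanish exactly on the diagonal, it is zero if and only if $m\ge\lceil\log_2R\rceil$.

The theory of Carrizosa and Martin-Barragan (2011) allows arbitrary norms, so it is natural to ask whether another norm helps.

**Corollary 12** (Other norms) *Fix $1<q<\infty$, and let $\gamma$ be small in terms of $R,m,T,\varepsilon,q$. Let $\phi$ map $\mathcal B$ into the unit ball of $\ell_q(\Gamma)$, for any index set $\Gamma$, and measure $\omega$ in the dual norm. Then there is a $\gamma$-separable problem on which every $(m,T)$-classifier satisfies (10) at margin $\exp(-\gamma^{-\alpha/2})$. For $q=1$ and $q=\infty$, by contrast, there are feature maps with which (3) solves every $\gamma$-separable problem with margin at least $1/(2R)$.*

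The proof is in Appendix A.8.

## 7 Conclusions

Shifting thresholds produces all Pareto-optimal margins, but the resulting errors can be almost those of guessing, even when every cut is easy and whatever the kernel. In the worst case, and unless exponentially small margins are accepted, each thresholded score is worth one binary decision.

The results are asymptotic in $\gamma$, with the numbers of ranks, scores and thresholds fixed. They make no claim about typical data sets. Two questions remain. One is the best exponent $\alpha$ for a given $\varepsilon$. The other is whether the dimension in Lemma 7, which comes from a Ramsey theorem, can be reduced substantially.

## Appendix: Proofs of the results

### A.1 Proof of Proposition 3

The kernel has feature map $\phi_0^{\otimes(R-1)}$, where $\phi_0(x)=(x,1)/\sqrt2$. Each $\ell_c$ changes sign on $\mathcal B$, so $|\theta_c|\le1$; also $\gamma\le1$. Hence both $\ell_c/2$ and the constant $1/2$ are inner products of $\phi_0$ with vectors of norm at most one. For every set $S$ of cuts, it follows that

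$$\pm\,2^{-(R-1)}\prod_{c\in S}\ell_c(x)$$

is a score with $\|\omega\|\le1$.

On the data, its modulus is at least $(\gamma/2)^{R-1}$. Its sign depends only on the rank, and changes exactly at the cuts in $S$. So every sign pattern on the ranks is obtained. Encode the values of $\sigma$ by $m$ signs, and use one score per sign, with threshold zero.

For $m=1$, let $d\le d'$ be the values of $\sigma$, and make the score positive exactly on $\sigma^{-1}(d')$. Take $\beta^c=-2$ for $c<d$, $\beta^c=0$ for $d\le c<d'$, and $\beta^c=2$ for $c\ge d'$. ∎

### A.2 Proof of Lemma 5

We use Cartan's minimum modulus theorem (Levin 1964, Chap. I, Theorem 11). Let $g$ be holomorphic on $|\zeta|\le2er$ with $g(0)=1$, and let $0<\eta'\le3e/2$. Then, in $|\zeta|\le r$ and outside discs whose radii sum to at most $4\eta'r$,

$$\log|g(\zeta)|\ge-\Big(2+\log\frac{3e}{2\eta'}\Big)\log\max_{|\zeta|\le2er}|g|.$$

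Apply this to $h(\zeta_0+\cdot)/h(\zeta_0)$, with $r=2$ and $\eta'=\eta/16$. Since $1+4e<12$, we obtain:

> (C) Let $h$ be holomorphic with $|h|\le B$ on $|\zeta|\le12$, and let $|h(\zeta_0)|\ge Be^{-n}$ for some $|\zeta_0|\le1$. Then $|h|\ge Be^{-Ln}$ on $[-1,1]$, outside a set of length at most $\eta$.

Put $G=F-F(0)$. Suppose first that $|G|\le\rho/2$ on the bidisc of radius $e^{-\lambda}$. Then any cell whose closure contains $F(0)$ works at every level. Assume from now on that this is not so.

*Most levels are regular.* For $r\le0$, let

$$\mu(r)=\log\max_{|u|,|v|\le e^r}|G(u,v)|.$$

Apply the three circles theorem and the Schwarz lemma on complex lines through the origin. They show that $\mu$ is convex and that $\mu(r-\lambda)\le\mu(r)-\lambda$. Write $\mu_j=\mu(-\lambda j)$ and $d_j=\mu_{j-1}-\mu_j$. We have $\mu_0\le12K+\log2$, $\mu_1>-K-\log2$ and $K\ge1$. Hence

$$15K\ge d_1\ge d_2\ge\dots\ge d_{J+1}\ge\lambda\ge1.$$

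Call level $j$ *regular* if $d_j\le2d_{j+1}$. The sequence halves at every other level, so at most $\log_2(15K)$ levels are not regular.

*At a regular level, $|G|$ lies in a band.* Fix a regular $j$, and put

$$g(w,s)=G(e^{-\lambda j}ws,\,e^{-\lambda j}w),\qquad B=e^{\mu(5-\lambda j)},\qquad n=\mu(5-\lambda j)-\mu_j.$$

Since $144<e^5$ and $\lambda\ge5$, the function $g$ is holomorphic and bounded by $B$ for $|w|,|s|\le12$. The maximum of $|G|$ on a bidisc is attained on its torus. So there are $w_0,s_0$ of modulus one with $|g(w_0,s_0)|=Be^{-n}$.

Apply (C) to $g(w_0,\cdot)$. Then, for each nonexceptional real $s$, apply it to $g(\cdot,s)$ with $Ln$ in place of $n$. Outside a subset of $[-1,1]^2$ of area at most $4\eta$, this gives

$$\log|g|\ge\log B-L^2n\ge\mu_j-L^2n.$$

By convexity and regularity, $n\le5d_j/\lambda\le10d_{j+1}/\lambda$. Thus $L^2n<d_{j+1}$, and outside the exceptional set

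$$|g(w,s)|\in E_j:=(e^{\mu_{j+1}},e^{\mu_j}].$$

For each rank, $(w,s)$ is uniform on a rectangle of area $1/(4R)$. The exceptional set therefore has probability at most $16R\eta$.

*Most bands contain no threshold.* The bands $E_j$ are disjoint. So at most $T$ of them contain $|\beta-F(0)|$ for some threshold $\beta$. At every remaining regular level, each of the two intervals $F(0)+E_j$ and $F(0)-E_j$ lies inside one cell. These are the two cells required. ∎

### A.3 Proof of Lemma 6

The set of scores with $\|\omega\|\le1$ depends only on the kernel, so we may take $\phi(x)=(\sqrt{b_i}\,x^{\otimes i})_{i\ge0}$. Let $n=\lceil93K\rceil$. By (6), $n\le94K\le p-2$. Split $f=f_0+f_1$ into the terms of degree at most $n$ and the rest, and define $F_z(t)=f_0(x(t,z))$.

The map (9) is holomorphic in $t$ near the unit bidisc. On the bidisc, its squared Hermitian norm is at most $1/8+9/8=5/4$. The Cauchy–Schwarz inequality gives $|F_z|\le(5/4)^{n/2}\le e^{12K}$. Hence $F_z$ is admissible.

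Fix a real $t$, and let $x,x'$ be independent copies of $x(t,z)$. Then $|x^\top x'|\le1/8+|z^\top z'|$. By Hoeffding's inequality, this exceeds $5/8$ with probability at most $2e^{-n/8}$.

Let $\phi_1$ be the part of $\phi$ of degree above $n$, so that $|\langle\phi_1(x),\phi_1(x')\rangle|\le|x^\top x'|^n$. The operator norm of $\mathbb E\,\phi_1(x)\otimes\phi_1(x)$ is at most its Hilbert–Schmidt norm. Therefore

$$\mathbb Ef_1(x)^2\le\big(\mathbb E\langle\phi_1(x),\phi_1(x')\rangle^2\big)^{1/2}\le\big((5/8)^{2n}+2e^{-n/8}\big)^{1/2}\le2e^{-n/16}\le(\rho/2)^3.$$

Markov's inequality completes the proof. ∎

### A.4 Proof of Lemma 7

Using Ramsey's theorem to regularize a family of vectors is an idea of Brunel and Sucheston (1974). We combine it with the decomposition and the variance inequality of Efron and Stein (1981). That inequality bounds the variance of a function of independent variables by the sum, over the variables, of the expected variance in that variable alone.

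Let $\mathcal I=\mathcal I_1\cup\mathcal I_2$ be a disjoint union of two sets of size $n$. Choose orthonormal vectors $e_{i,l}\in\ell_2$, for $i\in\mathcal I$ and $l\in\mathbb N$. For $a\in\mathbb N^{\mathcal I}$, put

$$x(a)=(2n)^{-1/2}\sum_{i\in\mathcal I}e_{i,a_i},\qquad\psi(a)=\phi(x(a)).$$

We use a second integer $N$. The symbol $o(1)$ refers to $N\to\infty$ with $n$ fixed, uniformly in $t$ and in $\|\omega\|\le1$.

*Step 1. A grid on which no score varies much along a line.* A *box* is a product $\prod_{i\in\mathcal I}\{a_i<a_i'\}$ of pairs of integers. The product Ramsey theorem (Graham et al. 1990, Sect. 5.1) states that, for any finite colouring of the boxes, there are sets $X_i$ of size $N$ such that all boxes in $X=\prod_iX_i$ have the same colour.

Colour a box by the Gram matrix of $\psi$ at its vertices, with entries rounded down to multiples of $1/N$. The vertices are indexed by the choice of the lower or upper element in each coordinate. Give the resulting grid $X$ the uniform distribution.

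Consider a line of $X$, along which only $a_i$ varies. Complete each other coordinate to a fixed pair. Any two points of the line then form the same edge of some box in $X$. So the inner products of $\psi$ at distinct points of the line are all within $1/N$ of one number $g\in[-1,1]$.

The Gram matrix of the line thus differs from $g\mathbf 1\mathbf 1^\top$ by a matrix with diagonal entries at most $2$, and other entries at most $1/N$, in modulus. This difference has operator norm at most $3$. Centring the vectors removes $g\mathbf 1\mathbf 1^\top$. The covariance operator has the same nonzero eigenvalues as the centred Gram matrix divided by $N$. Hence, on every line and for every vector $\xi$,

$$\operatorname{Var}_{a_i}\langle\xi,\psi(a)\rangle\le\frac3N\|\xi\|^2. \tag{13}$$

*Step 2. A base point with almost orthogonal components.* Let $\mathbb E_i$ average over $a_i$. For $S\subseteq\mathcal I$, put

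$$\psi_S=\prod_{i\in S}(1-\mathbb E_i)\prod_{i\notin S}\mathbb E_i\ \psi.$$

The function $\psi_S$ depends only on the coordinates in $S$, and has mean zero in each of them. Moreover, $\psi=\sum_S\psi_S$, $\sum_S\mathbb E\|\psi_S\|^2\le1$, and $\|\psi_S\|\le4^n$ pointwise.

Let $S\ne S'$, say with $i\in S\setminus S'$. Along a line in direction $i$, the vector $\psi_{S'}$ is constant. On that line, $\psi_S$ is a linear combination of the centred restrictions of $\psi$ to parallel lines, with coefficients of total modulus at most $4^n$. By (13) and Minkowski's inequality,

$$\mathbb E\langle\psi_S,\psi_{S'}\rangle^2\le3\cdot256^n/N=o(1).$$

Markov's inequality now gives a point $W\in X$ at which the numbers $\nu_S=\|\psi_S(W)\|^2$ satisfy $\sum_S\nu_S\le2$, and $\langle\psi_S(W),\psi_{S'}(W)\rangle=o(1)$ for all $S\ne S'$.

Let $G$ be the Gram matrix of the vectors $\psi_S(W)$, and let $\Delta$ be its diagonal. By polar decomposition, the vector $(\langle\omega,\psi_S(W)\rangle)_S$ equals $G^{1/2}y$ for some $y$ with $\|y\|\le1$. Since $\|G^{1/2}-\Delta^{1/2}\|\le\|G-\Delta\|^{1/2}=o(1)$,

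$$\langle\omega,\psi_S(W)\rangle=y_S\sqrt{\nu_S}+o(1),\qquad\sum_Sy_S^2\le1. \tag{14}$$

*Step 3. The distributions.* Define

$$\iota_i=\sum_{S\ni i}\nu_S\,|S|\,2^{1-|S|},\qquad\mathcal I_0=\{i:\iota_i>n^{-1/2}\}.$$

Since $l^22^{1-l}\le9/4$ for all integers $l\ge0$, we have $\sum_i\iota_i\le5$. Thus $|\mathcal I_0|\le5\sqrt n$.

For $t=(t_1,t_2)\in[-1,1]^2$, put $\tau_b=(1+t_b)/4\in[0,\frac12]$, $b=1,2$. Form a random set $Z$ by including each $i\in\mathcal I_b\setminus\mathcal I_0$ independently with probability $\tau_b$. Set $a_i=W_i$ for $i\in Z$, and draw the other coordinates independently and uniformly from $X_i$. Let $\Pi_t$ be the law of $x(a)$. This construction does not involve $\omega$.

Define

$$(Ax)_b=4\sqrt2\,\Big\langle n^{-1/2}\sum_{i\in\mathcal I_b}e_{i,W_i},\,x\Big\rangle-1.$$

Then $(Ax(a))_b=4\pi_b-1$, where $\pi_b$ is the proportion of $i\in\mathcal I_b$ with $a_i=W_i$. This proportion has variance at most $1/n$, and its mean is within $5/\sqrt n+1/N$ of $\tau_b$. So (i) holds for large $n$ and $N$.

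*Step 4. Every score concentrates.* Given $Z$, the mean of $f(x(a))$ is $\sum_{S\subseteq Z}\langle\omega,\psi_S(W)\rangle$. Its conditional variance is at most $6n/N$, by (13) and the Efron–Stein inequality. With (14), this gives

$$\mathbb E\big(f(x(a))-h(Z)\big)^2=o(1),\qquad\text{where }h(Z)=\sum_{S\subseteq Z}y_S\sqrt{\nu_S}.$$

Put

$$F(t)=\mathbb Eh(Z)=\sum_{S\cap\mathcal I_0=\emptyset}y_S\sqrt{\nu_S}\ \tau_1^{|S\cap\mathcal I_1|}\tau_2^{|S\cap\mathcal I_2|}.$$

This is a real polynomial in $t$. On the complex unit bidisc, $|\tau_b|\le1/2$, so $|F|\le\sum_S|y_S|\sqrt{\nu_S}\le\sqrt2$.

It remains to bound the variance of $h$. For $i\notin\mathcal I_0$, let

$$\partial_ih=h(Z\cup\{i\})-h(Z\setminus\{i\})=\sum_{S\ni i}y_S\sqrt{\nu_S}\ \mathbf 1\{S\setminus\{i\}\subseteq Z\}.$$

The event in the indicator has probability at most $2^{1-|S|}$. The inequalities of Minkowski and Cauchy–Schwarz give

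$$\mathbb E(\partial_ih)^2\le\Big(\sum_{S\ni i}|y_S|\sqrt{\nu_S}\,2^{(1-|S|)/2}\Big)^2\le\iota_i\sum_{S\ni i}\frac{y_S^2}{|S|}.$$

By the Efron–Stein inequality again,

$$\operatorname{Var}h\le\sum_{i\notin\mathcal I_0}\mathbb E(\partial_ih)^2\le n^{-1/2}\sum_Sy_S^2\le n^{-1/2}.$$

Thus $\mathbb E(f(x(a))-F(t))^2\le2n^{-1/2}+o(1)$. Choose $n$, and then $N$, so large that (i) holds and this bound is at most $\delta^3$. Markov's inequality gives (ii). ∎

### A.5 Proof of Theorem 8

For rank $c$, draw $t$ from the fan (7), and then draw $x$ as follows.

- For dot-product kernels, let $x=x(t,z)$, with $z$ independent of $t$. Let $P_c$ be the law of $x$, and put $Ax=4(x_1,x_2)$, so that $Ax=t$.
- For a general feature map, use Lemma 7 with $\delta=\rho/2$, and draw $x$ from $\Pi_t$. Let $P_c$ be the law of $x$ conditioned on $\|Ax-t\|_\infty\le\rho/2$. Here we let $z$ be a constant.

*Separability.* The affine function $(Ax)_1-(c/R)(Ax)_2$ has a linear part of norm at most $8$. On the data, it differs from $u-(c/R)v$ by at most $\rho\le2\gamma$. By (8), it has the correct sign and modulus at least $14\gamma$. So the problem is $\gamma$-separable.

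The conditioning changes any probability by at most $\rho/2$. We work without it and add this amount at the end.

*Few predictions per level.* Fix an $(m,T)$-classifier, with scores $f_1,\dots,f_m$. Lemma 6 or Lemma 7 gives admissible functions $F_{i,z}$ such that, except with probability $m\rho/2$,

$$|f_i(x)-F_{i,z}(t)|\le\rho/2\quad\text{for all }i. \tag{15}$$

Apply Lemma 5 to each $F_{i,z}$, with the thresholds of $f_i$. Call $(j,z)$ *good* if $j$ is exceptional for none of these $m$ functions. By (6), this fails with probability at most $\varepsilon/2$.

A good pair has two designated cells per score. Let $Y(j,z)$ be the set of ranks predicted on their combinations, so that $|Y(j,z)|\le2^m$. For the other pairs, put $Y(j,z)=\{1\}$.

Given a good pair, every $F_{i,z}(t)$ is within $\rho/2$ of a designated cell, except with probability $16mR\eta=\varepsilon/4$. If (15) also holds, $f_i(x)$ is within $\rho$ of that cell. If moreover $x$ is $\rho$-decided, then $f_i(x)$ lies in the cell. Hence, for every rank,

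$$\Pr\big(x\text{ is }\rho\text{-decided and }r(x)\notin Y(j,z)\big)\le\frac\varepsilon2+\frac\varepsilon4+\frac{m\rho}2. \tag{16}$$

*The matrix $Q$.* Let $\tilde r=r(x)$ if $r(x)\in Y(j,z)$, and let $\tilde r=\min Y(j,z)$ otherwise. Let row $c$ of $Q^{j,z}$ be the law of $\tilde r$ for rank $c$, conditionally on $(j,z)$. This matrix is row-stochastic and has at most $2^m$ nonzero columns.

The law of $(j,z)$ does not depend on the rank. Therefore $Q=\mathbb E\,Q^{j,z}$ belongs to $\mathcal Q_m$, and its row $c$ is the law of $\tilde r$ for rank $c$. By (16), the allowance for conditioning, and (6),

$$M^\rho_{cd}\le Q_{cd}+\frac{3\varepsilon}4+\frac{(m+1)\rho}2\le Q_{cd}+\varepsilon.$$

This is (10). Every matrix in $\mathcal Q_m$ has trace at most $2^m$, which gives (11). The first construction does not depend on the kernel, which proves the last assertion. ∎

### A.6 Proof of Corollary 9

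Multiplying $\omega$ and the shifted thresholds by $\sqrt\rho$ turns $r_\Lambda$ into a $(1,R-1)$-classifier. An object fails to be $\rho$-decided exactly when $|f(x)-\beta^c-\Lambda|\le\sqrt\rho$ for some $c$. For each $x$, these shifts have measure at most $2R\sqrt\rho$.

Let $b(\Lambda)$ be the sum over the ranks of the probability of not being $\rho$-decided. By Fubini's theorem, $\int b(\Lambda)\,d\Lambda\le2R^2\sqrt\rho$. So $b(\Lambda)\le\varepsilon$ outside a set of measure at most $2R^2\sqrt\rho/\varepsilon$. For such $\Lambda$, (11) gives

$$(R-1)\big(U(\Lambda)+D(\Lambda)\big)=R-\sum_cP_c(r_\Lambda(x)=c)\ge R-2-(R+1)\varepsilon.$$

Finally, $R+1\le2(R-1)$, because $R\ge3$. ∎

### A.7 Proof of Corollary 11

Let $V^*$ be the right side of (12), and let $Y$ attain it. Apply Proposition 3 to a map that sends each rank to its cheapest element of $Y$. Almost surely the objects are $\rho'$-decided, so $V\le V^*$.

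Conversely, fix $\varepsilon$. For small $\gamma$ we have $\rho'\ge\rho$, and so $M^{\rho'}\le M^\rho$ entrywise. Put $\bar\kappa_c=\max_d\kappa_{cd}$. On the problem of Theorem 8, the cost of any classifier is

$$\sum_c\Big(\bar\kappa_c-\sum_dM^{\rho'}_{cd}(\bar\kappa_c-\kappa_{cd})\Big)\ \ge\ \sum_{c,d}Q_{cd}\kappa_{cd}-\varepsilon R^2\max_c\bar\kappa_c.$$

The minimum of $\sum_{c,d}Q_{cd}\kappa_{cd}$ over $\mathcal Q_m$ is $V^*$. Let $\gamma\to0$, and then $\varepsilon\to0$. ∎

### A.8 Proof of Corollary 12

We reduce to the Hilbert case by an elementary form of interpolation (cf. Pisier 2010). Let $q'$ be the conjugate exponent, and put

$$\rho'=\exp(-\gamma^{-\alpha/2}),\qquad B=(9/\rho')^{\max\{q,q'\}}.$$

For $i\in\Gamma$ and $l\in\mathbb Z$, define

$$\Phi_{i,l}(x)=\phi_i(x)\,2^{l(1/2-1/q)}\ \mathbf 1\{2^{l-1}<|\phi_i(x)|^q\le2^l\},$$

$$\Omega_{i,l}=\omega_i\,2^{l(1/2-1/q')}\ \mathbf 1\{B^{-1}\le2^{-l}|\omega_i|^{q'}\le B\}.$$

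For each $i$, at most one $\Phi_{i,l}$ is nonzero, and its square is at most $2|\phi_i|^q$. So $\|\Phi(x)\|_2\le\sqrt2$.

For each $i$, at most $2\log_2B+1\le B$ of the $\Omega_{i,l}$ are nonzero. Each of these satisfies

$$\Omega_{i,l}^2=|\omega_i|^{q'}\big(2^{-l}|\omega_i|^{q'}\big)^{2/q'-1}\le B|\omega_i|^{q'}.$$

So $\|\Omega\|_2\le B$ whenever $\|\omega\|_{q'}\le1$.

The product $\langle\Omega,\Phi\rangle$ is the sum $\sum_i\omega_i\phi_i$ with some terms omitted. A nonzero omitted term satisfies $|\omega_i|^{q'}>B|\phi_i|^q$ or $|\omega_i|^{q'}<2|\phi_i|^q/B$. Its modulus is then at most $B^{-1/q}|\omega_i|^{q'}$ or $(2/B)^{1/q'}|\phi_i|^q$, respectively. Summing over $i$,

$$|\langle\omega,\phi(x)\rangle-\langle\Omega,\Phi(x)\rangle|\le\rho'/3.$$

Apply Theorem 8 to $\Phi/\sqrt2$. Given a classifier for $\phi$, replace each $\omega$ by $\Omega/B$, and divide the thresholds by $\sqrt2B$. An object that was $\rho'$-decided keeps its cells. Its new distance from the thresholds exceeds $\rho'/(3B)$, which is at least $\rho$ for small $\gamma$. So (10) passes to the original classifier.

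For $q=1$, let $\Gamma=\mathcal B$, and let $\phi(x)$ be the coordinate vector indexed by $x$. Every function bounded by one is then a score. For $q=\infty$, let the coordinates of $\phi$ be the indicators of all open halfspaces. In both cases, $\frac1R\sum_c\mathbf 1\{\ell_c(x)>0\}$ is a score of dual norm at most one. It equals $(d-1)/R$ on rank $d$, so thresholds at the midpoints give margin at least $1/(2R)$. ∎
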